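# Gradient or Universal: Slow Collective Dynamics of Neural Circuits with Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Ring, torus and sphere models of neural circuits are defined by a symmetry of their connectivity. The collective dynamics inherit this symmetry, but it has been unclear what else it rules out. We study one-population sigmoidal neural fields on a closed connected similarity space, with connectivity of any finite rank that is invariant under a compact Lie group $\Gamma$. The action of $\Gamma$ on pairs of neurons imposes two constraints. The dynamics are equivariant under a possibly larger group $G$, and they form a gradient flow if $\Gamma$ can exchange any two neurons. Our main theorem is a converse. If some pair cannot be exchanged, then every $G$-equivariant flow on $G\times B$, with $B$ any closed manifold, occurs on a locally attracting invariant manifold of a purely inhibitory circuit, up to an arbitrarily small error and a slowing of time. If every pair can be exchanged, the flows that occur in this sense are, modulo $G$, exactly the limits of gradient flows. In particular, translation-invariant ring models produce, modulo rotation, every structurally stable flow on a closed manifold, including chaotic ones. We obtain no bound on the rank or time scale required.

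**Keywords:** neural manifold, neural field model, ring model, equivariant dynamics, universality

## Introduction

Many circuit models are specified by a symmetry. In a ring model, the weight between two neurons depends on the difference of their preferred angles [1–3]. Grid-cell models apply the same principle on a torus [4]. Recordings have revealed neural manifolds of matching shape [5, 6]. This raises the prospect of testing a hypothesis about a circuit against its population activity [7]. Such a test requires knowing which dynamics the hypothesis allows.

Pezon, Schmutz and Gerstner [8] described circuits as neural fields over a *similarity space* and obtained two results that pull in opposite directions. Symmetries of the connectivity pass to the collective dynamics. Yet a one-dimensional similarity space can approximate any dynamics if its connectivity is unrestricted. The second construction discards the symmetry on which the first result rests. For the classical, symmetric models, their question of how far circuit structure limits the collective dynamics therefore remained open.

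Other universality theorems also use freely chosen weights. This holds for finite networks [9, 10], mixtures of low-rank populations [11], fields with inhomogeneous kernels [12], and recent multi-population and layered field models [13, 14]. A ring model has only one complex parameter per Fourier mode, and that mode feeds back only onto itself. It has no evident hidden layer. Group Fourier analysis gives access to the fixed-point manifolds of such networks [15], but to our knowledge their range of dynamics has not been determined, even on the ring.

We ask three questions. (i) Which constraints does a symmetry of the connectivity impose? (ii) Can all dynamics that respect them be produced? (iii) Do the dimension and topology of the similarity space impose anything further?

We first identify two constraints, both read off from the action of the group on pairs of neurons. We then prove a converse for slow, locally attracting dynamics from which the group variable can be decoded. It holds on every closed connected similarity space. Finally, we apply it to the classical models and describe the mechanism.

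## Results

### Circuits with a prescribed symmetry

Neurons are distributed with density $\rho$ over a closed connected manifold $\mathcal M$ of dimension $d\ge1$. With time in units of the membrane time constant, their potentials obey

$$\partial_t v(z)=-v(z)+I+\int_{\mathcal M}w(z,z')\,\phi(v(z'))\,\rho(\mathrm dz'). \tag{1}$$

We fix the sigmoid $\phi$ and a compact Lie group $\Gamma$ that acts on $\mathcal M$ and preserves $\rho$. A *circuit* consists of a constant input $I$ and a smooth finite-rank kernel $w$ with $w(gz,gz')=w(z,z')$ for all $g\in\Gamma$. Finite rank reduces Eq.(1) to an ordinary differential equation, the *collective dynamics*. The precise assumptions are in the Methods.

### Pairs of neurons impose two constraints

A kernel depends on only two neurons at a time. It is therefore invariant under every transformation that moves each pair within its $\Gamma$-orbit. These transformations form a group $G\supseteq\Gamma$, the *2-closure* of $\Gamma$ [16]; the same obstruction is known for invariant feed-forward networks [17]. Every circuit is $G$-equivariant.

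We call $\Gamma$ *reciprocal* if for all $z,z'$ some $g\in\Gamma$ satisfies $(gz,gz')=(z',z)$. In that case every kernel has $w(z,z')=w(z',z)$. The classical energy function [18, 19] then makes the collective dynamics a gradient flow, which excludes oscillations, travelling waves and chaos.

### Slow dynamics are either gradient or universal

Consider a manifold of activity patterns from which a group element $g\in G$, such as a heading, can be decoded smoothly and equivariantly. It is a product $G\times B$, where $b\in B$ describes the shape of the pattern. Every equivariant flow on it has the form

$$\dot g=g\,\xi(b),\qquad \dot b=X(b). \tag{2}$$

Here $X$ is a vector field on $B$, and the *drift* $\xi$ takes values in the Lie algebra $\mathfrak g$ of $G$. Eq.(2) is also the local form of any equivariant flow near a pattern with no residual symmetry [20].

Our main result, Theorem 1 in the Methods, concerns Eq.(2) with $B$ closed. It allows an arbitrarily small smooth error and a constant rescaling of time.

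1. If $\Gamma$ is not reciprocal, every pair $(\xi,X)$ occurs on an attracting invariant manifold of some circuit.
2. If $\Gamma$ is reciprocal, the fields $X$ that occur are exactly the limits of gradient fields.

In both cases inhibitory weights and a uniform excitatory input suffice.

### Rings, tori and spheres: examples

| Similarity space | Imposed symmetry $\Gamma$ | Forced symmetry $G$ | Dynamics |
|---|---|---|---|
| Ring | Rotations | $\Gamma$ | Universal |
| Ring | Rotations and reflections | $\Gamma$ | Gradient |
| Hexagonal torus | Translations, threefold rotations | $\Gamma$ | Universal |
| Hexagonal torus | Translations, sixfold rotations | $\Gamma$ | Gradient |
| Sphere $S^2$ | $SO(3)$ | $O(3)$ | Gradient |
| Orientations $SO(3)$ | Left multiplication | $\Gamma$ | Universal |
| Sphere $S^5\subset\mathbb C^3$ | $SU(3)$ | $U(3)$ | Universal |

"Universal" has the meaning of point 1 above. For the two spheres, the orbits of pairs are the level sets of the real and Hermitian scalar products, which identifies $G$. An action that is not transitive is never reciprocal.

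A ring model with kernel $w(z-z')$ can thus have an attracting manifold $S^1\times B$ for any closed $B$. The flow on $B$ can be an Anosov flow, so robust chaos requires no delay, adaptation or disorder (Corollary 1). A second cell type removes the gradient constraint, even when $\Gamma$ is reciprocal (Corollary 2). The manifolds persist in large finite rate networks (Corollary 3).

### A pattern of bumps unlocks the connectivity

The proof stores the target dynamics in an irregular pattern of $n$ narrow bumps. If all distances between bumps differ, each pair of bumps samples its own part of the kernel, and the pair interactions can be tuned separately. A related device shapes the interactions of identical phase oscillators [21, 22]. Interacting fronts have also been used to generate arbitrary structurally stable dynamics in a homogeneous medium [23], with the couplings stored in an additional field.

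Three difficulties remain. First, a connection designed for one pair acts at all its symmetric copies and could ignite unwanted bumps. We exclude this for generic patterns. Second, pair interactions must control the shape of the pattern. We show that the only motions they cannot detect are those of $G$. Third, pair interactions are far from arbitrary functions of all positions. We constrain the pattern to a few soft directions, along which they generate every Taylor polynomial up to a prescribed order. This last step adapts Poláčik's method of realising jets on centre manifolds [24].

## Discussion

The action on pairs of neurons answers our first question: it determines the forced symmetry and whether the dynamics must be gradient. For flows of the form of Eq.(2), the second question has a positive answer, up to approximation and slowing, and modulo $G$ in the reciprocal case. Within this class, the answer to the third is negative. Two non-reciprocal circuit structures with the same $G$ realise the same flows, whatever their dimension and topology. Rejecting such a structure from these flows requires additional information, such as the rank, the time scale or single-neuron responses.

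The result has limits. First, the circuits are strongly coupled, sparsely active and finely tuned, and we bound neither their rank nor the slowing of time. Second, attraction is local, and other attractors may coexist. Third, we do not classify manifolds whose patterns keep a residual symmetry or admit no global decoder of $g$. Finally, in the reciprocal case we classify the shape dynamics but not the accompanying drift.

## Methods

### Field model

**Assumptions.** The similarity space $\mathcal M$ is a compact connected real-analytic submanifold of $\mathbb R^q$, without boundary and of dimension $d\geq1$, which spans $\mathbb R^q$. The group $\Gamma$ is a closed subgroup of $O(q)$ preserving $\mathcal M$. Every effective smooth action of a compact Lie group on a closed connected manifold can be put in this form [25]. The probability measure $\rho$ is $\Gamma$-invariant and has a smooth positive density.

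The transfer function is smooth and satisfies

$$\phi'>0,\quad \phi(-\infty)=0,\quad\phi(+\infty)=1,\quad \lim_{|h|\to\infty}h^j\phi^{(j)}(h)=0\quad(j\ge1).\tag{3}$$

The logistic, error-function and arctangent sigmoids all qualify. The 2-closure is

$$G=\{g\in O(q):(gz,gz')\in\Gamma\cdot(z,z')\text{ for all }z,z'\in\mathcal M\}.$$

It is a closed subgroup of $O(q)$, and acts on functions by $gv=v\circ g^{-1}$.

**Collective dynamics.** Let $\mathcal F$ be a finite-dimensional $G$-invariant space of smooth functions that contains the constants and all $w(\cdot,z')$. Eq.(1) preserves $\mathcal F$, and the component of $v$ orthogonal to $\mathcal F$ decays as $e^{-t}$. The collective dynamics are Eq.(1) on $\mathcal F$.

### Realisable flows

Let $\mathcal A$ be a closed invariant $C^r$ submanifold for a flow $\Phi_t$. We call it *$r$-attracting* if there are exponents $\lambda_0\geq0$ and $\lambda>r\lambda_0$ with the following two properties.

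- On $T\mathcal A$, the norm of $D\Phi_t$ is $O(e^{\lambda_0|t|})$ for $t\in\mathbb R$.
- On the normal bundle, meaning the quotient by $T\mathcal A$, it is $O(e^{-\lambda t})$ for $t\ge0$.

Such a manifold is normally hyperbolic and attracts a neighbourhood exponentially.

Let $B$ be a closed manifold, with smooth $\xi$ and $X$ as in Eq.(2). The group $G$ acts on the first factor of $G\times B$. We call $(\xi,X)$ *realisable* if, for every $r\ge2$ and $\varepsilon>0$, there are a circuit, a constant $c>0$ and an equivariant $C^r$ embedding $G\times B\to\mathcal F$ such that:

- the image is $r$-attracting for the collective dynamics;
- the induced vector field, divided by $c$, is within $\varepsilon$ of $(\xi,X)$ in $C^{r-1}$.

**Proposition 1.** *1. The collective dynamics of every circuit are $G$-equivariant.*

*2. If $\Gamma$ is reciprocal, they are the gradient flow of a $G$-invariant function for a $G$-invariant Riemannian metric.*

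**Theorem 1.** *Under the assumptions above, let $B$ be any closed manifold.*

*1. If $\Gamma$ is not reciprocal, every pair $(\xi,X)$ is realisable.*

*2. If $\Gamma$ is reciprocal, then $(\xi,X)$ is realisable for some $\xi$ if and only if $X$ is a $C^\infty$ limit of gradient fields, each for some Riemannian metric on $B$. In that case $(0,X)$ is realisable.*

*The circuits realising $(\xi,X)$ in point 1 and $(0,X)$ in point 2 can be chosen with $w<0$ and $I>0$.*

**Corollary 1.** *Let $X$ be a smooth structurally stable vector field on a closed manifold $B$. There are $I>0$ and a negative trigonometric polynomial $w$ such that the ring model with kernel $w(z-z')$ has an attracting invariant manifold $S^1\times B$ on which the flow, modulo rotation, is topologically equivalent to that of $X$.*

**Corollary 2.** *Replace $\mathcal M$ by finitely many copies of it, at least two, with $\Gamma$ acting simultaneously on all copies. Then every pair $(\xi,X)$ is realisable, whether or not $\Gamma$ is reciprocal on $\mathcal M$.*

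**Corollary 3.** *The circuits of Theorem 1 can be chosen with the following property. Draw $z_1,z_2,\dots$ independently from $\rho$. Almost surely, for all large $N$, the network*

$$\dot h_i=-h_i+I+\frac1N\sum_{j=1}^Nw(z_i,z_j)\phi(h_j)$$

*has an $r$-attracting manifold diffeomorphic to $G\times B$. Its vector field converges in $C^{r-1}$ to that of the field model.*

### Invariant manifold theorems

We use the following standard results.

**(P) Persistence** [26, 27]. An $r$-attracting manifold persists under $C^r$-small perturbations of the vector field. The perturbed embedding is $C^r$-close to the original one, and the exponents change arbitrarily little. The induced vector fields are therefore $C^{r-1}$-close.

**(S) Slow manifolds** [28]. Let $\dot y=F_1(y,a,\sigma)$ and $\sigma^2\dot a=F_2(y,a,\sigma)$ be smooth up to $\sigma=0$. Suppose that $F_2(y,a_0(y),0)=0$, and that $\partial_aF_2$ is Hurwitz there (all eigenvalues have negative real part). Over a compact domain of $y$, for small $\sigma$, there is a locally invariant graph $a=a_\sigma(y)$ with $a_\sigma\to a_0$ in $C^r$. Its normal contraction rate tends to infinity.

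**(C) Centre manifolds** [29]. Consider a smooth family of vector fields with parameter $\theta$. Suppose that at $\theta=0$ there is an equilibrium whose eigenvalues are zero or have negative real part. Nearby there is a family of locally invariant manifolds, jointly of any prescribed finite smoothness, tangent at $\theta=0$ to the generalised kernel. Their normal contraction rate is bounded below by a positive constant.

**(N) Nesting.** Suppose that $\mathcal A$ is $r$-attracting inside a locally invariant submanifold whose own normal contraction rate exceeds $r\lambda_0$. Then $\mathcal A$ is $r$-attracting in the whole space, because the linearised flow on its normal bundle is block triangular.

Near a free $G$-orbit, an equivariant system has the form of Eq.(2) on $G\times(\text{slice})$. We apply these results on the slice and multiply the resulting manifolds by $G$. This gives equivariant embeddings. It also preserves $r$-attraction: the group component of a tangent vector obeys $\frac{\mathrm d}{\mathrm dt}(\delta g\,g^{-1})=\mathrm{Ad}_g(D\xi\,\delta b)$, so $\lambda_0$ increases arbitrarily little.

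## Appendix

We call a kernel *reciprocal* if $w(z,z')=w(z',z)$. We write $\mathcal P$ for the $G$-invariant polynomials on $\mathbb R^q\times\mathbb R^q$, restricted to $\mathcal M^2$. They are finite-rank kernels, and they separate the $G$-orbits in $\mathcal M^2$.

### A The two constraints

**Proof of Proposition 1.**

*Point 1.* The groups $G$ and $\Gamma$ have the same orbits on $\mathcal M^2$, hence on $\mathcal M$. Thus $w$ is $G$-invariant. The $\Gamma$-average of a continuous function on $\mathcal M$ is $G$-invariant, so it equals the $G$-average. It follows that $\rho$ is $G$-invariant. A change of variable in Eq.(1) gives equivariance.

*Point 2.* The kernel is reciprocal. Set

$$\mathcal E(v)=\int\Big(\int_0^{v(z)}(h-I)\phi'(h)\,\mathrm dh\Big)\rho(\mathrm dz)-\frac12\iint w(z,z')\phi(v(z))\phi(v(z'))\,\rho(\mathrm dz)\rho(\mathrm dz').$$

Then $\mathrm d\mathcal E(v)[f]=-\int\phi'(v)\,f\,\partial_tv\,\mathrm d\rho$. The dynamics are therefore the gradient flow of $-\mathcal E$ for the metric $\int\phi'(v)f_1f_2\,\mathrm d\rho$ on $\mathcal F$. The function and the metric are both $G$-invariant. □

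### B Configurations of bumps

For $x\in\mathcal M^n$ and $p\in\mathcal P$, write $p_{ij}(x)=p(x_i,x_j)$. Given a configuration $x^*$, put $O_{ij}=G\cdot(x_i^*,x_j^*)$ and $\mathcal O=\bigcup_{i,j}O_{ij}$, where $i=j$ is included.

#### B.1 Generic configurations

**Lemma 1.** *There is $n_0>3q$ such that, for every $n\ge n_0$, some $x^*\in\mathcal M^n$ has the following properties.*

*(a) Any $q$ of the points form a basis of $\mathbb R^q$. For each $j$, the orthogonal projections of any $d$ other points form a basis of $T_{x_j^*}\mathcal M$.*

*(b) The distances $|x_i^*-x_j^*|$, $i<j$, are nonzero and distinct. If $\Gamma$ is not reciprocal, then $O_{ij}\ne O_{ji}$ for $i\ne j$.*

*(c) If $z\in\mathcal M$ and $(z,x_j^*)\in\mathcal O$ for every $j$, then $z$ is one of the $x_i^*$.*

*(d) Let $\delta\in T_{x^*}\mathcal M^n$ satisfy $\mathrm dp_{ij}(\delta)=0$ for all $p\in\mathcal P$ and all distinct $i,j\le n_0$. Then some $\Xi\in\mathfrak g$ satisfies $\delta_i=\Xi x_i^*$ for all $i\le n_0$.*

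*Proof.* We show that (a)–(c) hold almost everywhere, and that (a) implies (d) on a nonempty open set. We use that a nonzero analytic function on a connected manifold vanishes on a null set.

(a) The relevant determinants are nonzero analytic functions, because $\mathcal M$ spans $\mathbb R^q$. For the second claim, fix $x_j$ first.

(b) The squared distances and their differences are nonzero analytic functions. If $\Gamma$ is not reciprocal, so is $p_{ij}-p_{ji}$ for some $p\in\mathcal P$.

(c) Suppose that $z$ violates (c), with $(z,x_j)\in G\cdot(x_{k_j},x_{l_j})$ for each $j$. There are finitely many index patterns $(k_j,l_j)_j$, so fix one. By (a), the equations

$$z\cdot x_j=x_{k_j}\cdot x_{l_j}\qquad(j\le q)$$

determine $z$ from at most $3q$ of the points. Choose $j$ outside their indices and fix all points except $x_j$. This fixes $z$, which we may assume lies in $\mathcal M$ and differs from all the fixed points. The remaining point must satisfy

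$$|z-x_j|^2=|x_{k_j}-x_{l_j}|^2 .$$

This is not an identity in $x_j$. If $k_j=l_j$ or $j\notin\{k_j,l_j\}$, the right side is constant and the left side is not. Otherwise the right side is $|x_j-x_l|^2$ for some $l\ne j$, and the equation fails at $x_j=z$. By Fubini's theorem, (c) fails on a null set.

(d) Let $\mathfrak l(z,z')$ be the space of skew matrices $\Xi$ such that $(\Xi z,\Xi z')$ is tangent to $\mathcal M^2$ and annihilated by all $\mathrm dp$, $p\in\mathcal P$. Each such space contains $\mathfrak g$. If $\Xi$ lies in all of them, then $e^{t\Xi}$ preserves $\mathcal M$ and every $p$, so $e^{t\Xi}\in G$. Their intersection is therefore $\mathfrak g$.

By finite dimensionality, finitely many pairs and polynomials already cut out $\mathfrak g$. The dimension of a kernel is upper semicontinuous, so nearby pairs do too. Take $n_0$ large and require $(x_1,x_2),(x_3,x_4),\dots$ to lie near these pairs.

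Now let $\delta$ be as in (d). Taking $p=z\cdot z'$ and $p=|z|^2$ gives $\delta_i\cdot x_j+x_i\cdot\delta_j=0$ for all $i,j\le n_0$. Since these points span $\mathbb R^q$, the assignment $x_i\mapsto\delta_i$ extends to a skew linear map $\Xi$. It lies in every $\mathfrak l(x_i,x_j)$ with distinct $i,j\leq n_0$, hence in $\mathfrak g$. □

#### B.2 Soft directions

Define linear forms on $T_{x^*}\mathcal M^n$ by

$$\omega_{ij}(\delta)=\delta_i\cdot x_j^*,\qquad L_{ij}=\omega_{ij}+\omega_{ji}=\mathrm d(x_i\cdot x_j).$$

A *pair form* is a real linear combination of squares $(\mathrm dp_{ij})^2$, with $p\in\mathcal P$ and $i<j$.

**Lemma 2.** *Let $m,K\geq1$. There are a configuration $x^*$ as in Lemma 1 and a pair form $Q\ge0$ with kernel $\mathfrak gx^*\oplus E$, where $\dim E=m$, such that the following holds. For each $0\le l\le K$, the maps*

$$s\mapsto L_{ij}(s)^l\,\omega_{ij}\qquad(i\neq j)\tag{4}$$

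*span the homogeneous polynomial maps of degree $l$ from $E$ to the dual of $\mathfrak gx^*\oplus E$. In particular, the $L_{ij}^l$ span the homogeneous polynomials of degree $l$ on $E$.*

*Proof.* Choose a finite set $\Lambda$ of linear forms on $\mathbb R^m$ whose $l$-th powers span the homogeneous polynomials of degree $l$, for each $l\le K$. Put $\mathcal D=\{d+1,\dots,n_0+m\}$. Apply Lemma 1 with $n_0+m$ points and one further *auxiliary* point for each triple

$$j=(i,\ell,\nu)\in\mathcal D\times\Lambda\times\{1,\dots,q\}.$$

For $j>n_0$, define $e_j\in T_{x_j^*}\mathcal M$ by $e_j\cdot x_1^*=1$ and $e_j\cdot x_i^*=0$ for $2\le i\le d$. Lemma 1(a) gives

$$e_j\cdot x_i^*\ne0\qquad(i>d,\ i\ne j).\tag{5}$$

Let $T_1$ be the space of vectors with $\delta_j=0$ for $j\le n_0$ and $\delta_j=t_je_j$ for $j>n_0$.

Choose a finite spanning family of the forms $\mathrm dp_{ij}$ with $i<j\le n_0$. Let $Q_0$ be the sum of their squares and of the $L_{ij}^2$ with $2\le i\le d$ and $j>n_0$. By Lemma 1(d), $\ker Q_0=\mathfrak gx^*\oplus T_1$.

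On $T_1$ we have $L_{1j}=t_j$. For $i,j>n_0$, the form $L_{ij}$ is a combination of $t_i$ and $t_j$, with both coefficients nonzero by Eq.(5). The squares of these forms are a basis of the quadratic forms on $T_1$. Each quadratic form $A$ on $T_1$ thus extends to a pair form $\tilde A$, linearly in $A$. Consider

$$A_0=\sum_{j=(i,\ell,\nu)}\big(L_{ij}-\ell(t_{n_0+1},\dots,t_{n_0+m})\big)^2\qquad\text{on }T_1.$$

By Eq.(5), its kernel $E_0$ is a graph over $(t_{n_0+1},\dots,t_{n_0+m})$. On $E_0$ we have $L_{ij}=\ell$ for $j=(i,\ell,\nu)$.

For fixed $i$ and $\ell$, the $q$ forms $\omega_{ij}$ span all linear forms in $\delta_i$. A vector of $\mathfrak gx^*\oplus E_0$ is determined by its components in $\mathcal D$, since $x^*_{d+1},\dots,x^*_{n_0}$ span $\mathbb R^q$. The spanning property therefore holds for $E_0$, using only the pairs $(i,j)$ with $j=(i,\ell,\nu)$.

Choose a complement $T_2$ of $\mathfrak gx^*\oplus T_1$. Every pair form has $\mathfrak gx^*$ in its kernel. On $T_1\oplus T_2$,

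$$\tilde A+\epsilon^{-1}Q_0=\begin{pmatrix}A&A_{12}\\A_{12}^T&A_{22}+\epsilon^{-1}C\end{pmatrix},\qquad C>0,$$

where $A_{12}$ and $A_{22}$ are linear in $A$. The Schur complement is

$$A-\epsilon A_{12}(C+\epsilon A_{22})^{-1}A_{12}^T.$$

By the implicit function theorem, it equals $A_0$ for some $A=A(\epsilon)$ tending to $A_0$ as $\epsilon\to0$. For small $\epsilon>0$, the resulting pair form $Q$ is nonnegative, with kernel $\mathfrak gx^*\oplus E_\epsilon$, where

$$E_\epsilon=\{(t,-\epsilon(C+\epsilon A_{22})^{-1}A_{12}^Tt):t\in E_0\}.$$

Since $E_\epsilon\to E_0$ and spanning is an open condition, we may take $E=E_\epsilon$. □

### C Constructing the connectivity

#### C.1 Prescribing a kernel near each pair

By Lemma 1(b), the compact sets $O_{ij}\cup O_{ji}$, $i<j$, are disjoint from each other and from the diagonal. Invariant functions prescribed near each $O_{ij}$, $i<j$, can thus be joined by invariant cut-offs into a reciprocal kernel. Indeed, if $\Gamma$ is reciprocal, every invariant function is reciprocal. If it is not, $O_{ij}$ and $O_{ji}$ are disjoint, and transposition defines the kernel near $O_{ji}$. In this second case we may instead prescribe the kernel near the two orbits independently.

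**Lemma 3.** *Let $f$ be a smooth invariant function on $\mathcal M^2$ and let $k\ge2$. There are elements of $\mathcal P$ arbitrarily $C^k$-close to $f$ with the same $k$-jets as $f$ at all $(x_i^*,x_j^*)$. They can be chosen reciprocal if $f$ is.*

*Proof.* Polynomial approximation and averaging over $G$ show that $\mathcal P$ is $C^k$-dense in the smooth invariant functions. The jet map is continuous and has finite rank, so it has the same image on both spaces. Correct an approximation of $f$ by a fixed linear right inverse with values in $\mathcal P$. If $f$ is reciprocal, average the result with its transpose. □

#### C.2 Masses and forces

For a kernel $w$, let $W(x)$ be the matrix with entries $w(x_i,x_j)$. We call $w$ *adapted* if:

- $w<0$;
- the rows of $W(x^*)$ sum to $-1$, and $W(x^*)+W(x^*)^T$ is negative definite;
- $u^*:=1+\sum_jw(\cdot,x_j^*)$ has a nondegenerate maximum, of value zero, at each $x_i^*$ and is negative elsewhere.

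A $C^2$-small change that keeps the 2-jets at all $(x_i^*,x_j^*)$ preserves these properties.

For kernels near an adapted one and $x$ near $Gx^*$, define

$$\mu(x)=-W(x)^{-1}\mathbf 1,\qquad U(x)=1+\sum_j\mu_j(x)\,w(\cdot,x_j),\tag{6}$$

$$\alpha(x)[\delta]=\sum_{i,j}\mu_i\mu_j\,\partial_1w(x_i,x_j)[\delta_i].\tag{7}$$

The *masses* $\mu_j$ are close to $1$, and the function $U(x)$ vanishes at each $x_i$. The *force* $\alpha$ is an invariant one-form. If $w$ is reciprocal, then

$$\alpha=\tfrac12\mu^T(\mathrm dW)\mu=\mathrm dP,\qquad P:=\tfrac12\sum_i\mu_i.\tag{8}$$

The group acts freely at $x^*$. Choose a complement $E'$ of $\mathfrak gx^*\oplus E$ and a slice $x(s,\zeta)$ through $x^*$, with $(s,\zeta)\in E\oplus E'$, whose derivative at the origin is the inclusion. Configurations near $Gx^*$ are written uniquely as $g\,x(s,\zeta)$. We represent their velocities by $(g^{-1}\dot g,\dot s,\dot\zeta)$.

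**Lemma 4.** *Take $x^*$ and $E$ from Lemma 2, with $K\ge2$. There are a reciprocal adapted kernel $w_0\in\mathcal P$ and a choice of slice such that*

$$P(s,\zeta)=P(0)+R(s)+P_1(s,\zeta),\qquad R=O(|s|^{K+1}).$$

*Here $P_1$ and $\mathrm dP_1$ vanish on $\{\zeta=0\}$, and $\partial_\zeta^2P_1(0)$ is negative definite.*

*Proof.* **An adapted kernel.** Write $Q=\sum_{i<j}\sum_pc_{ijp}(\mathrm dp_{ij})^2$. Define a reciprocal invariant function $f_0$ near $\mathcal O$ by

$$f_0=\begin{cases}1-\sum_pc_{ijp}\big(p-p(x_i^*,x_j^*)\big)^2&\text{near }O_{ij},\ i<j,\\[2pt]1-n-C_0|z-z'|^2&\text{near the diagonal.}\end{cases}$$

For large $C_0$, the sum $\sum_jf_0(z,x_j^*)$ has a nondegenerate maximum, of value zero, at each $x_i^*$. It is negative on $N_i\setminus\{x_i^*\}$ for some open neighbourhood $N_i$ of $x_i^*$.

By Lemma 1(c) and compactness, $\mathcal O$ has a neighbourhood $\mathcal U$ with two properties. First, $-2n<f_0<2$ on $\mathcal U$. Second, every $z\notin\bigcup_iN_i$ has $(z,x_j^*)\notin\mathcal U$ for some $j$. Let $\chi$ be a reciprocal invariant cut-off, supported in $\mathcal U$ and equal to $1$ near $\mathcal O$. Put

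$$f=\chi f_0-2n(1-\chi).$$

If some $(z,x_j^*)$ lies outside $\mathcal U$, then $\sum_jf(z,x_j^*)\le2(n-1)-2n<0$. Otherwise $z$ lies in some $N_i$, and $f\le f_0$ in every term. The sum is thus negative except at the $x_i^*$.

Set $w=-1/n+\epsilon_0f$ with $0<\epsilon_0<1/(2n)$. Then $w<0$, $u^*=\epsilon_0\sum_jf(\cdot,x_j^*)$, and

$$W(x^*)=-\tfrac1n\mathbf{11}^T-\epsilon_0(n\,\mathrm{Id}-\mathbf{11}^T).$$

Hence $w$ is adapted. By Lemma 3, replace it by an adapted reciprocal element of $\mathcal P$ with the same 2-jets. Since $\mathrm dW(x^*)=0$, Eq.(8) shows that $P$ is critical at $x^*$, with quadratic term $-\epsilon_0Q$.

**Flattening.** The function $P(s,\cdot)$ has a nondegenerate local maximum at a point $\zeta(s)=O(|s|^2)$. Put $R(s)=P(s,\zeta(s))-P(0)$, so that $R=O(|s|^3)$.

Suppose that $R=R_l+O(|s|^{l+1})$, with $R_l$ homogeneous of degree $l$ and $3\le l\le K$. By Lemma 2, $R_l=\sum_{i<j}c_{ij}L_{ij}^l$ on $E$. Consider the kernel equal to

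$$-c_{ij}(z\cdot z'-x_i^*\cdot x_j^*)^l\qquad\text{near }O_{ij}\cup O_{ji},$$

cut off at distance $\epsilon_1$ from these orbits. Its $C^2$ norm is $O(\epsilon_1^{l-2})$. Lemma 3 therefore gives a $C^2$-small reciprocal element of $\mathcal P$ with the same $l$-jets.

Adding this element keeps $w$ adapted. It changes $P$ by $-\sum c_{ij}L_{ij}^l$, up to terms of order $l+1$. The change in $R$ lies between the values of the change in $P$ at the old and new maximisers. Both maximisers are $O(|s|^2)$, so the new $R$ is $O(|s|^{l+1})$.

Iterate up to $l=K$. Finally, replace the coordinate $\zeta$ by $\zeta-\zeta(s)$. □

#### C.3 Control parameters

We use one of two affine families $w_\theta=w_0+\sum\theta_{ijl}w_{ijl}$ in $\mathcal P$, with $i\ne j$ and $0\le l<K$. Both exist by Section C.1.

The *directed family* is available when $\Gamma$ is not reciprocal. At $(x_i^*,x_j^*)$, the kernel $w_{ijl}$ has the $(l+1)$-jet of

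$$\frac{(z\cdot z'-x_i^*\cdot x_j^*)^{l+1}}{l+1}.$$

Its $(l+1)$-jet vanishes at all other ordered pairs of points of $x^*$. The derivative of $\mu$ with respect to $\theta_{ijl}$ is then $O(|(s,\zeta)|^{l+1})$. At $\theta=0$ and $\zeta=0$, Eq.(7) gives

$$\partial_{\theta_{ijl}}\alpha=L_{ij}(s)^l\,\omega_{ij}+O(|s|^{l+1}).\tag{9}$$

The *reciprocal family* is always available. Here $w_{ijl}$ is reciprocal and has the jet above at both $(x_i^*,x_j^*)$ and $(x_j^*,x_i^*)$, and zero jet at the other pairs. Eq.(8) applies, and at $\theta=0$ and $\zeta=0$,

$$\partial_{\theta_{ijl}}P=\frac{L_{ij}(s)^{l+1}}{l+1}+O(|s|^{l+2}).\tag{10}$$

### D Dynamics of point-like bumps

#### D.1 The limiting system

Let $\mathcal F$ consist of the polynomials up to a fixed degree, restricted to $\mathcal M$. Take the degree large enough that $\mathcal F$ contains all $w_\theta(\cdot,z')$ and interpolates arbitrary 1-jets at the $x_i^*$. Let $u^*$ be the function associated with $w_0$.

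The stabiliser of $u^*$ is trivial. Indeed, an element fixing $u^*$ permutes the $x_i^*$. It fixes each of them because their distances are distinct, and so it is the identity.

A function $u\in\mathcal F$ near $Gu^*$ has $n$ nondegenerate maxima $x_i(u)$ near the corresponding translates of the $x_i^*$. They can be labelled smoothly and equivariantly, and $u$ is negative away from them. Put

$$h_i(u)=u(x_i(u)),\qquad H_i(u)=-\mathrm{Hess}\,u(x_i(u))>0.$$

The map $u\mapsto(x(u),h(u))$ is a submersion, and $\mathrm dh_i[f]=f(x_i)$. As a slice in $\mathcal F$ we always use the preimage of the slice $x(s,\zeta)$ under $u\mapsto x(u)$.

On the manifold $\Sigma=\{h=0\}$, consider the *bump system*

$$\dot u=-u+U_\theta(x(u)).\tag{11}$$

It is tangent to $\Sigma$, since $U_\theta(x)$ vanishes at each $x_i$. Differentiating $\mathrm du(x_i)=0$ in time gives $H_i\dot x_i=\sum_j\mu_j\partial_1w_\theta(x_i,x_j)$. Equivalently,

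$$\gamma\,\dot x=\alpha_\theta(x),\qquad\gamma:=\bigoplus_i\mu_iH_i(u)>0.\tag{12}$$

Similar equations govern concentration points in adaptive dynamics [30]. Appendix E derives Eq.(11) from the neural field.

#### D.2 Realising polynomial vector fields

**Proposition 2.** *Let $\xi:\mathbb R^m\to\mathfrak g$ and $X:\mathbb R^m\to\mathbb R^m$ be polynomials of degree at most $k$. Assume either that $\Gamma$ is not reciprocal, or that $\xi=0$ and $X=\nabla V$. Fix $r$ and a ball in $\mathbb R^m$, and make the constructions above with $K=2k+4$.*

*For small $\eta>0$ there are parameters $\theta(\eta)\to0$ such that Eq.(11) has a locally invariant manifold $G\times(\text{ball})$, at distance $O(\eta)$ from $Gu^*$, on which*

$$g^{-1}\dot g=\eta^{2k+2}\big(\xi(S)+O(\eta)\big),\qquad\dot S=\eta^{2k+2}\big(X(S)+O(\eta)\big).\tag{13}$$

*The errors are measured in $C^r$. The normal contraction rate is bounded below independently of $\eta$.*

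*Proof.* Use the directed family in the first case and the reciprocal family in the second.

**Approximate equilibria.** By Lemma 4, $\alpha_0(s,0)=O(|s|^K)$. Hence the 1-jets of $U_0(x(s,0))$ at the points $x_i(s,0)$ are $O(|s|^K)$. Subtract an element of $\mathcal F$ of that size with the same 1-jets, chosen smoothly in $s$. This gives $\tilde u(s)\in\Sigma$ with $x(\tilde u(s))=x(s,0)$. At $\tilde u(s)$ and $\theta=0$, the right side of Eq.(11) is $O(|s|^K)$.

Choose coordinates $(s,y)$ on the slice of $\Sigma$, where $s$ is the coordinate of $x(u)$ and $\tilde u(s)=(s,0)$. The system reads

$$(g^{-1}\dot g,\dot s)=Z(s,y,\theta),\qquad\dot y=Y(s,y,\theta),$$

and both $Z(s,0,0)$ and $Y(s,0,0)$ are $O(|s|^K)$.

Consider the linearisation of Eq.(11) at $u^*$, with $\theta=0$. It equals $-\mathrm{Id}$ on $\ker Dx$. By Eq.(12), it acts on the quotient as $\gamma^{-1}\mathrm{Hess}\,P$. Zero is therefore an eigenvalue of algebraic multiplicity $\dim G+m$, and all other eigenvalues are negative. The $g$ and $s$ directions account for the zeros, so $\partial_yY(0)$ is Hurwitz.

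**Reduction.** By (C), there is a centre manifold $y=\psi(s,\theta)$ of class $C^{K+r}$, with $\psi(s,0)=O(|s|^2)$. Suppose that $\psi(s,0)=O(|s|^j)$ with $2\le j<K$. The invariance equation $\partial_s\psi\,\dot s=Y$ then gives $\partial_yY(0)\,\psi(s,0)=O(|s|^{j+1})$. By induction, $\psi(s,0)=O(|s|^K)$.

On the centre manifold, it follows that $y$, $\zeta$ and $Z$ are $O(|s|^K+|\theta|)$. Moreover,

$$\dot\zeta=\partial_s\zeta\;\dot s=O(|s|^{K-1}+|\theta|)\,O(|s|^K+|\theta|)=O(|s|^K+|\theta|^2).$$

Let $\bar\gamma(s)$ be the restriction of $\gamma$ to $\mathfrak g\oplus E$, evaluated at $\tilde u(s)$ and $\theta=0$. Let $\alpha'(s)\theta$ be the restriction to $\mathfrak g\oplus E$ of the part of $\alpha_\theta(s,0)$ that is linear in $\theta$. By Lemma 4, the restriction of $\alpha_0(s,\zeta)$ is $O(|s|^K+|\zeta|^2)$. Testing Eq.(12) against $\mathfrak g\oplus E$ thus gives, on the centre manifold,

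$$Z=\bar\gamma(s)^{-1}\alpha'(s)\theta+\mathcal R(s,\theta),\qquad\mathcal R=O(|s|^K+|\theta|^2).\tag{14}$$

**Rescaling.** Put $s=\eta S$ and $\theta=\eta^{k+2}\vartheta$, with $S$ and $\vartheta$ bounded. Then $\mathcal R=O(\eta^K)$, and this estimate holds in $C^r$ with respect to $S$. To see this, give $s$ weight $1$ and $\theta$ weight $k+2$. The bound in Eq.(14) excludes Taylor monomials of weight below $K$. Taylor's theorem for the $C^{K+r}$ function $\mathcal R$ then gives the claim.

**Directed family.** By Eq.(9), Lemma 2 and induction on the degree, the $(k+1)$-jet of $\alpha'(s)\vartheta$ at $s=0$ can be prescribed arbitrarily. The same holds after multiplication by $\bar\gamma(s)^{-1}$.

The polynomial $(\eta^k\xi(s/\eta),\eta^{k+1}X(s/\eta))$ has coefficients that stay bounded as $\eta\to0$. A fixed linear right inverse of the jet map therefore gives bounded $\vartheta(\eta)$ with

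$$\bar\gamma(s)^{-1}\alpha'(s)\vartheta=\big(\eta^k\xi(s/\eta),\ \eta^{k+1}X(s/\eta)\big)+O(|s|^{k+2}).$$

The remainder is smooth, with bounds uniform in $\eta$. Eq.(14) becomes

$$Z=\big(\eta^{2k+2}\xi(S),\ \eta^{2k+3}X(S)\big)+O(\eta^{2k+4})$$

in $C^r$. Since $\dot S=\dot s/\eta$, this proves Eq.(13).

**Reciprocal family.** Identify $E$ with $\mathbb R^m$ so that the $E$-block of $\bar\gamma(0)^{-1}$ is the identity, and take $V(0)=0$. By Eq.(10) and Lemma 2, there is bounded $\vartheta(\eta)$ with

$$\partial_\theta P(s,0)\,\vartheta=\eta^{k+2}V(s/\eta)+O(|s|^{k+3}).$$

Since $P$ is invariant, Eq.(14) gives

$$Z=\eta^{2k+3}\,\bar\gamma(0)^{-1}\big(0,\nabla V(S)\big)+O(\eta^{2k+4})$$

in $C^r$. This is Eq.(13) with $\xi=0$. □

### E From point-like bumps to the neural field

**Proposition 3.** *Fix a small $\theta$. Let $\mathcal A\subset\Sigma$ be a $G$-invariant, $r$-attracting manifold of Eq.(11), close to $Gu^*$. For small $\sigma>0$, and then large $\beta$, consider Eq.(1) with*

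$$w=\beta\sigma^{-d}w_\theta,\qquad I=\beta.$$

*It has an $r$-attracting manifold equivariantly diffeomorphic to $\mathcal A$, whose vector field is arbitrarily $C^{r-1}$-close to that on $\mathcal A$.*

*Proof.* **Narrow bumps.** First consider, on $\mathcal F$, the equation

$$\dot u=-u+1+\sigma^{-d}\int_{\{u>0\}}w_\theta(\cdot,z')\,\rho(\mathrm dz').\tag{15}$$

Use coordinates $(\bar u,h)$ on the slice, with $\bar u$ in the slice of $\Sigma$. Put $h_j=\sigma^2a_j$, with $a_j>0$.

The Morse lemma with parameters gives charts $\Psi_j$ centred at $x_j(u)$, smooth in $u$, such that $u(\Psi_j(y))=h_j-|y|^2$. Let $J_j$ be the density of $\rho$ in these charts. For small $\sigma$, the set $\{u>0\}$ is the union of the $n$ balls $|y|^2<h_j$. Hence, for smooth $f$,

$$\sigma^{-d}\int_{\{u>0\}}f\,\mathrm d\rho=\sum_ja_j^{d/2}\int_{|y|<1}\big((f\circ\Psi_j)J_j\big)(\sigma\sqrt{a_j}\,y)\,\mathrm dy.$$

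This expression is smooth in $(\bar u,a,\sigma)$ up to $\sigma=0$. There it equals $\sum_j\tilde\mu_jf(x_j)$, where $\tilde\mu_j=c_j(\bar u)a_j^{d/2}$ with $c_j>0$.

The equations for $g$ and $\bar u$ are therefore smooth up to $\sigma=0$. Since $\dot h_i=\dot u(x_i)$, the remaining equation is

$$\sigma^2\dot a=\mathbf 1+W(x)\tilde\mu+O(\sigma),$$

with a smooth remainder. At $\sigma=0$, its right side vanishes exactly when $\tilde\mu=\mu(x)$. Its Jacobian there is $W\Delta$, where $\Delta=\partial_a\tilde\mu$ is positive and diagonal. This matrix is Hurwitz, because

$$\Delta(W\Delta)+(W\Delta)^T\Delta=\Delta(W+W^T)\Delta$$

is negative definite.

At $\sigma=0$ and $\tilde\mu=\mu(x)$, the equations for $g$ and $\bar u$ are Eq.(11). By (S), Eq.(15) has a slow manifold over a neighbourhood of $\mathcal A$, on which the vector field converges in $C^r$ to Eq.(11). By (P) and (N), Eq.(15) has an $r$-attracting manifold $\mathcal A_\sigma$ whose vector field converges to that on $\mathcal A$.

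**Smooth transfer function.** Fix $\sigma$. Zero is a regular value of every $u$ near $\mathcal A_\sigma$. We claim that, for smooth $f$,

$$\int f\,\phi(\beta u)\,\mathrm d\rho\longrightarrow\int_{\{u>0\}}f\,\mathrm d\rho\qquad(\beta\to\infty),\tag{16}$$

in $C^r$ as functions of $u$ near $\mathcal A_\sigma$. It suffices to work near one $u_0\in\mathcal A_\sigma$. A partition of unity reduces the claim to two cases.

In the first, $|u|\ge c>0$ on the support of $f$. The values converge. For $j\geq1$, the $j$-th derivative in $u$ is $O(\beta^j\sup_{|h|\ge c\beta}|\phi^{(j)}(h)|)$, which tends to zero by Eq.(3).

In the second, $u$ can serve as one of the local coordinates on the support of $f$. The integral becomes $\int\phi(\beta h)F(u,h)\,\mathrm dh$, with $F$ smooth and compactly supported in $h$. Dominated convergence applies to each derivative in $u$. This proves Eq.(16).

Since $w_\theta$ has finite rank, replacing the indicator in Eq.(15) by $\phi(\beta u)$ is a $C^r$-small perturbation. By (P), the manifold persists. The function $v=\beta u$ then solves Eq.(1) with the stated kernel and input. □

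### F Proofs of the main results

**Proof of Theorem 1.**

*Point 1.* Fix $(\xi,X)$, $r$ and $\varepsilon$. Embed $B$ in some $\mathbb R^m$, and let $\Pi$ be the nearest-point projection of a tubular neighbourhood onto $B$. Extend the target by

$$\xi(\Pi S),\qquad X(\Pi S)-\lambda(S-\Pi S).$$

The normal contraction rate of $G\times B$ is $\lambda$, and the flow on it does not depend on $\lambda$. It is therefore $r$-attracting for large $\lambda$.

Approximate the extension in $C^r$, near $B$, by polynomials. By (P), they have an $r$-attracting copy of $G\times B$ whose vector field is within $\varepsilon/3$ of the target. Let $k$ bound their degrees.

Apply Proposition 2 on a ball containing the tubular neighbourhood, and put $c=\eta^{2k+2}$. For small $\eta$, Eq.(13) and (P) give an $r$-attracting copy of $G\times B$ inside the centre manifold. Its vector field, divided by $c$, is within $2\varepsilon/3$ of the target. Its tangential exponent is $O(c)$, so (N) makes it $r$-attracting in $\Sigma$.

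Fix such an $\eta$, small enough that $w_\theta<0$. Apply Proposition 3 with accuracy $c\,\varepsilon/3$. The resulting circuit has $w<0$ and $I>0$, and meets the definition of realisability.

*Point 2.* Suppose that $(\xi,X)$ is realisable. By Proposition 1, the flow on each realising manifold is the gradient flow of an invariant function for the induced invariant metric. This gradient is orthogonal to the $G$-orbits. It therefore projects to a gradient field for the quotient metric on $B$. The function is $C^r$ and the metric is $C^{r-1}$, so smoothing both changes this field arbitrarily little in $C^{r-1}$. Since $r$ and $\varepsilon$ are arbitrary, $X$ is a $C^\infty$ limit of smooth gradient fields.

Conversely, realisability is preserved under $C^\infty$ limits, so we may assume that $X=\operatorname{grad}V$ for a smooth metric. Every closed Riemannian manifold embeds smoothly and isometrically in some $\mathbb R^m$ [31]. Choose such an embedding of $B$, and extend $V$ by

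$$V(\Pi S)-\tfrac\lambda2|S-\Pi S|^2.$$

The Euclidean gradient of this function equals $X$ on $B$, with normal contraction rate $\lambda$. Take $\lambda$ large and approximate the function by a polynomial in $C^{r+1}$. The proof of point 1 now applies, using the second case of Proposition 2. □

**Proof of Corollary 1.** On the ring, $\Gamma=SO(2)$ preserves signed angle differences. It is not reciprocal, and $G=\Gamma$. Its finite-rank invariant kernels are the trigonometric polynomials in $z-z'$. Apply Theorem 1 with $r=2$ and with $\varepsilon$ small enough for structural stability. □

**Proof of Corollary 2.** Kernels are now matrices with entries in $\mathcal P$, and orbits of pairs carry the labels of the two copies. Place the auxiliary points of Lemma 2 in the second copy and all other points in the first.

Lemma 1(c) still holds. Forgetting the labels shows that $z$ has the position of some $x_i^*$. The pair $(z,x_i^*)$ then has distance zero, so it lies in a diagonal orbit $O_{jj}$, and its two labels agree.

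The spanning property in Lemma 2 uses only pairs made of one non-auxiliary and one auxiliary point. For these pairs the labels differ, so $O_{ij}\ne O_{ji}$. The directed family can therefore be built on these pairs. Appendices C–E and the proof of point 1 then apply unchanged. □

**Proof of Corollary 3.** The tangential exponent in the construction can be made arbitrarily small, so we may assume $r\lambda_0<1$. Replace $\rho$ in Eq.(1) by the empirical measure of $z_1,\dots,z_N$. By the uniform law of large numbers, the resulting vector fields on $\mathcal F$ converge almost surely, in $C^r$ on compact sets, to the collective dynamics. By (P), the manifold persists in $\mathcal F$.

Almost surely, for large $N$, the evaluation map $v\mapsto(v(z_i))_{i\le N}$ is injective on $\mathcal F$. It identifies this system with the network restricted to an invariant subspace of $\mathbb R^N$. The quotient by that subspace contracts at rate $1$, and (N) completes the proof. □
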